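# How Full Can the Basket Be? Sharp Inference for Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available theory for de-biased weights of a sparse Markowitz portfolio, with $p$ assets and $T$ observations, (1) needs both the number of holdings $s_0$ and the squared degree $\bar s^2$ of the idiosyncratic precision matrix to be $o(\sqrt T/\log p)$; (2) obtains a distribution by treating a function of the returns as exogenous Gaussian noise; (3) has no lower bound. We construct an estimator that works under much weaker sparsity and derive its limit distribution with latent factors, heavy tails and serial dependence. For $s_0\le p^{1/2-\nu}$ with $\nu>0$, the minimax rate for a position of size at most $a$ is
$$a\wedge\Big\{\frac1{\sqrt T}+(s_0\wedge\bar s+a s_0)\frac{\log p}{T}\Big\}.$$
Thus only the smaller of the two sparsity levels restricts root-$T$ inference on a diversified portfolio, whereas a sparse precision matrix does not help with a concentrated position.

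*Keywords:* Sparse Portfolios, De-biasing, Latent Factors, Multiplicative Weights, Minimax Rates

*JEL Classifications:* C12, C13, C55, G11

## 1 Introduction

An investor who estimates a sparse portfolio needs to know (i) how accurately each position is determined and (ii) how many positions she can hold before this accuracy is lost. Seregina (2021, Theorem 5) studied these questions for the risk-constrained Markowitz weights $w$ in a latent factor model with $p\ge T$. Her de-biased estimator has the expansion $\sqrt T(\hat w-w)=W+\Delta$, where
$$\|\Delta\|_\infty=O_P\Big((s_0\vee\bar s^2)\Big(\frac{\log p}{\sqrt T}+\frac{\sqrt T}{p}\Big)\Big).\tag{1}$$
The law of $W$ is given for Gaussian regression errors, and the general case is left open.

Related work on large portfolios has other targets. Ao et al. (2019) and Caner et al. (2023) study portfolio performance and Sharpe ratios, and Uematsu and Tanaka (2026) study allocation after screening. Fan et al. (2019) find the minimax rate $T^{-1/2}+s_0\log p/T$ for a squared Sharpe ratio of order one. Karlsson et al. (2020) derive the law of tangency weights for Gaussian returns with $p<T$.

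A second literature concerns de-biasing itself (Zhang and Zhang, 2014; van de Geer et al., 2014). Its extensions to precision matrices and estimating equations require both the target and the correction direction to be very sparse (Janková and van de Geer, 2017; Chang et al., 2018; Neykov et al., 2018). In regression, the smaller of the two sparsity levels can suffice. See Javanmard and Montanari (2018) and Bellec and Zhang (2022) for Gaussian designs, and Bradic et al. (2019) and Liu et al. (2023) for other designs. Chetverikov et al. (2026) reduce the remainder through second-order orthogonality. These refinements use independent data and at least one correctly specified conditional mean. Neither is assumed here, and the regression that defines $w$ has a constant as its dependent variable.

We make three contributions. First, we construct an estimator whose remainder is $O_P((s_0+\sqrt{\bar s})\log p/\sqrt T)$. Under a mild condition on factor exposures, the bound improves further to
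$$\|\Delta\|_\infty=O_P\Big(\big\{s_0\wedge\bar s+s_0\|w\|_\infty+\sqrt{s_0\vee\bar s}\big\}\frac{\log p}{\sqrt T}\Big).\tag{2}$$
Second, we obtain feasible confidence intervals for dependent sub-Gaussian or elliptical returns with more than four moments. Third, we prove that the first two terms in (2) are unavoidable. To our knowledge, this is the first minimax rate for an individual weight of this portfolio.

The main device is a *balancing* step. A Lasso estimator solves its sample moment equations up to $\sqrt{\log p/T}$. We correct it so that it solves the *population* equations to the same accuracy while keeping its oracle rates. The correction uses the paired weights of Kivinen and Warmuth (1997) and the update of Cesa-Bianchi et al. (2007). Its analysis borrows from coin betting (Orabona and Pál, 2016) and online multicalibration (Gupta et al., 2022).

Section 2 defines the de-biased portfolio and Section 3 constructs its inputs. Section 4 states the results and Section 5 concludes. The Appendix contains all proofs.

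### Notation

Put $L=\log p$ and $\eta=\sqrt{L/T}$. Coordinates of $b\in\mathbb R^{p+1}$ are indexed by $0,\dots,p$, and $b_{-0}$ omits coordinate $0$. The $j$-th coordinate vector is $\iota_j$. We write $\|b\|_A=(b'Ab)^{1/2}$, and $\|A\|_{\max}$ for the largest absolute entry of $A$. The letters $c,C$ denote positive constants that depend only on the fixed constants of Section 4.1. The abbreviation wp $\to1$ means with probability tending to one.

## 2 Sparse Portfolios

Excess returns follow $r_t=m+Bf_t+\varepsilon_t$, $t=1,\dots,T$, with $K$ unobserved factors, mean $m$ and covariance $\Sigma=BB'+\Sigma_\varepsilon$. Let $\Theta=\Sigma^{-1}$ and $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. The portfolio with the highest expected return at risk level $\sigma$ is
$$w=\sigma\alpha/\sqrt\theta,\qquad \alpha=\Theta m,\qquad\theta=m'\Theta m.$$
Let $s_0$ be the number of nonzero weights. For $j\ge1$, let $s_j$ be the number of nonzero entries of $\Theta_\varepsilon\iota_j$, and put $\bar s=\max_{j\ge1}s_j$.

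The vector $w$ is the coefficient in the regression of the constant $\sigma(1+\theta)/\sqrt\theta$ on $r_t$ (Ao et al., 2019). The error of that regression is
$$e_t=\sigma/\sqrt\theta-w'(r_t-m).$$
It is determined by $r_t$, so one cannot obtain a limit law by conditioning on the returns. We instead use the augmented moment matrix, as in Pav (2013). With $x_t=(1,r_t')'$,
$$\Gamma=E x_tx_t',\qquad \Omega=\Gamma^{-1}=\begin{pmatrix}1+\theta&-\alpha'\\-\alpha&\Theta\end{pmatrix}.$$
Write $u_j=\Omega\iota_j$ and $\omega_j=\|u_j\|_\Gamma=\Omega_{jj}^{1/2}$. For a set of dates $I$, let $\hat\Gamma_I=|I|^{-1}\sum_{t\in I}x_tx_t'$.

### 2.1 Cross-Fitted De-Biased Portfolio

Take $T$ even and split the sample into two consecutive halves. For each half $J$, compute $\hat U=(\hat u_0,\dots,\hat u_p)$ from the other half by Algorithm 1 below, and set
$$\hat\Omega^J=\hat U+\hat U'-\hat U'\hat\Gamma_J\hat U.$$
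This is the correction of Janková and van de Geer (2017), cross-fitted as in Chernozhukov et al. (2018). Let $\hat\Omega$ be the average over the two halves. Our estimator is
$$\hat\theta=\hat\Omega_{00}-1,\qquad \hat w_j=-\sigma\hat\Omega_{0j}/\sqrt{\hat\theta},\quad j=1,\dots,p.\tag{3}$$
If any step is undefined, set $\hat w=0$. Like other de-biased estimators, $\hat w$ is not itself sparse.

With $d_j=\hat u_j-u_j$, direct expansion gives
$$\hat\Omega^J_{0j}-\Omega_{0j}=-\hat u_0'(\hat\Gamma_J-\Gamma)\hat u_j-d_0'\Gamma d_j.\tag{4}$$
Applying Cauchy–Schwarz to the bias $d_0'\Gamma d_j$ leads to the factor $\sqrt{s_0s_j}$. To reach $s_0\wedge s_j$, we need to control $\|\Gamma d_j\|_\infty$ without knowing $\Gamma$.

## 3 Balanced Factor Nodewise Regression

Fix a block length $\ell$ and a penalty $\lambda$. In the training half, choose three intervals $I_1,I_2,I_3$ of length at least $T/8$, at distance at least $\ell$ from each other and from $J$.

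### 3.1 Factor-Adjusted Pilot

Let $Q$ be $p^{-1/2}$ times the $p\times K$ matrix of leading orthonormal eigenvectors of the sample covariance matrix on $I_1$. Its columns serve only as diversified portfolios exposed to the factors, in the spirit of Fan and Liao (2022). We leave them unpenalized by using the seminorm
$$N(b)=\min_{h\in\mathbb R^K}\|b_{-0}-Qh\|_1.$$
Write $\hat\Gamma=\hat\Gamma_{I_2}$. The pilot is a nodewise square-root Lasso (Belloni et al., 2011):
$$\hat\gamma_j\in\arg\min_{b:\,b_j=1}\{\|b\|_{\hat\Gamma}+\lambda N(b)\},\qquad \hat\tau_j=\|\hat\gamma_j\|_{\hat\Gamma},\qquad \hat v_j=\hat\gamma_j/\hat\tau_j.\tag{5}$$

### 3.2 Balancing

The pilot $\hat v_j$ approximates the solution of $\Gamma v=\hat\tau_j\iota_j$. We give each of these $p+1$ equations two accounts, which bet on opposite signs of its residual and pay a proportional fee. The pilot is shifted in the direction of the net bet. This shift keeps total wealth small, while a persistently violated equation would make one account grow exponentially. We cap the shift with the observable norm
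$$\|z\|_*=\|z_{-0}\|_2+\|\hat\Gamma z\|_\infty+\eta\|z\|_1.$$

**Algorithm 1 (Balanced Factor Nodewise Regression).** Cut $I_3$ into consecutive blocks of length $\ell$ and keep every other complete block. Let $S_1,\dots,S_n$ be the sums of $x_tx_t'$ over the retained blocks. For each $j=0,\dots,p$:

1. Compute (5), and set $\pi^+_{0,i}=\pi^-_{0,i}=p^{-2}$ for $i=0,\dots,p$.
2. For $k=1,\dots,n$, put
$$z_k=\pi^+_{k-1}-\pi^-_{k-1},\qquad b_k=\frac{z_k}{1\vee\|z_k\|_*},\qquad g_k=\ell\hat\tau_j\iota_j-S_k(\hat v_j+b_k),$$
$$\pi^\pm_{k,i}=\pi^\pm_{k-1,i}\,(1\pm\eta g_{k,i}-\ell\eta^2),\qquad i=0,\dots,p.$$
3. Return $\hat u_j=(\hat v_j+\bar b)/\hat\tau_j$, where $\bar b=n^{-1}\sum_kb_k$.

Each column requires one convex program and one pass through the data. The sparsity levels are not inputs.

## 4 Asymptotic Properties

### 4.1 Assumptions

Fix $M\ge1$, $q>4$, $\sigma>0$ and a known $K\ge1$. The law of the returns may change with $T$.

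**(A.1)** (Pervasive factors) The eigenvalues of $B'B/p$ and $\Sigma_\varepsilon$ lie in $[1/M,M]$. Moreover, $\|B\|_{\max}\vee\|m\|_\infty\le M$ and $\theta\ge1/M$.

**(A.2)** (Tails) There is a scalar $\zeta_t=\zeta(r_t)\ge1$ with $E\zeta_t^q\le M^q$ such that, for all $b\in\mathbb R^p$ and $x>0$,
$$P\big(|b'(r_t-m)|>x\zeta_t\|b\|_\Sigma\mid\zeta_t\big)\le2e^{-x^2}.$$

**(A.3)** (Mixing) The returns are strictly stationary, with $\beta$-mixing coefficients $\beta_k\le Me^{-k/M}$.

**(A.4)** (Dimensions) $p\ge T$, $\;L^9=o(T^{1-4/q})$, and $(s_0\vee\bar s)L^2=o(T)$.

We take $\ell=\lceil A_1L\rceil$ and $\lambda=A_2\eta$. Here $A_1\ge7M$ is a constant, and $A_2$ is a sufficiently large constant given $(M,q,K,A_1)$.

Assumption (A.1) places no upper bound on the Sharpe ratio. Assumption (A.2) holds for sub-Gaussian returns with constant $\zeta_t$. It also holds for elliptical returns with bounded standardized $q$-th moments: take $\zeta_t=1\vee(\sqrt{2/p}\,\|r_t-m\|_\Theta)$ and use concentration on the sphere.

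These are primitive conditions. Seregina (2021) imposes mixing only on $\varepsilon_t$ but assumes convergence rates for the estimated covariance matrix and its eigenstructure. The two sets of regularity conditions are therefore not nested.

### 4.2 Asymptotic Properties of the Balanced Estimator

Let $\kappa_j=\|B'\Theta_\varepsilon\iota_j\|_2$ for $j\ge1$, and $\kappa_0=0$. By (A.1),
$$\kappa_j\le C\|\Theta_\varepsilon\iota_j\|_1\le C\sqrt{s_j}\quad(j\ge1),\qquad p^{-1}\textstyle\sum_j\kappa_j^2\le C.$$

**Theorem 1.** *Assume (A.1)–(A.4). Then wp $\to1$ there are vectors $u_j^*$ with $\|u_j^*-u_j\|_\Gamma\le C\kappa_j/\sqrt p$ such that, for all $j=0,\dots,p$,*
$$\|\hat u_j-u_j\|_\Gamma\le C\omega_j\sqrt{s_j}\,\eta,\qquad\|\hat u_j-u_j^*\|_1\le C\omega_js_j\eta,\qquad\|\Gamma\hat u_j-\iota_j\|_\infty\le C\omega_j\eta.$$

The first two bounds are the usual oracle rates. The third is the gain from balancing: it involves the population matrix and is free of $s_j$.

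### 4.3 Asymptotic Properties of the Portfolio Weights

Define
$$\psi_t=e_t\,\Theta(r_t-m)+\frac12\Big(\frac{e_t^2}{\sigma^2}+1-\frac1\theta\Big)w,\qquad \tilde s_j=s_j+\kappa_j\sqrt{\frac{s_0T}{pL}}.\tag{6}$$
The vector $\psi_t$ has mean zero. The following is our main result.

**Theorem 2.** *Assume (A.1)–(A.4). The estimator (3) satisfies*
$$\sqrt T(\hat w-w)=W+\Delta,\qquad W=T^{-1/2}\sum_{t=1}^T\psi_t,$$
*where wp $\to1$, simultaneously for all $j=1,\dots,p$,*
$$|\Delta_j|\le C\Big\{s_0\wedge\tilde s_j+s_0|w_j|+\sqrt{s_0\vee s_j}\Big\}\frac{\log p}{\sqrt T}.\tag{7}$$

We compare (7) with (1) in three steps. First, $\|w\|_\infty\le C$, so (7) is always $O((s_0+\sqrt{\bar s})L/\sqrt T)$. This replaces $\bar s^2$ by $\sqrt{\bar s}$. When $s_0=o(\sqrt T/L)$, the admissible degree rises from $o(T^{1/4}/\sqrt L)$ to $o(T/L^2)$.

Second, suppose that $\max_j\kappa_j^2=O(pL/T)$. This holds if the columns of $\Theta_\varepsilon$ have bounded $\ell_1$-norms. Then $\tilde s_j\le s_j+C\sqrt{s_0}$, and (2) follows. Alternatively, the contribution of $\kappa_j$ to (7) is $o(1)$ whenever $s_0\bar sL=o(p)$.

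Third, in either of these two cases, consider a diversified portfolio with $\|w\|_\infty=O(s_0^{-1/2})$ and $\bar s=o(\sqrt T/L)$. The remainder vanishes for all $s_0=o(T/L^2)$, so the number of holdings may be almost proportional to the sample size.

For inference we need $V_j=\sum_{k\in\mathbb Z}\mathrm{Cov}(\psi_{0j},\psi_{kj})$. Using the columns trained on the half that does not contain $t$, put
$$\hat e_t=\sigma\hat\theta^{-1/2}\hat u_0'x_t,\qquad \hat\psi_{tj}=\hat e_t\,\hat u_j'x_t+\tfrac12(\hat e_t^2/\sigma^2+1-1/\hat\theta)\hat w_j.$$
Let $\hat V_j=T^{-1}\sum_I(\sum_{t\in I}\hat\psi_{tj})^2$, where $I$ runs over the $\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell$.

**Theorem 3.** *Assume (A.1)–(A.4). If $(s_0\wedge\tilde s_j+s_0|w_j|)L=o(\sqrt T)$ and $V_j$ is bounded away from zero, then*
$$\sqrt T(\hat w_j-w_j)/\hat V_j^{1/2}\ \xrightarrow{d}\ \mathcal N(0,1).$$

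For i.i.d. elliptical returns with marginal kurtosis $3k_4$, the variance is explicit. There is a standardized spherical pair $(Z_1,Z_2)$, with $Z_1=w'(r_t-m)/\sigma$, such that
$$\psi_{tj}=\tfrac12w_j(1-Z_1^2)+(\sigma^2\Theta_{jj}-w_j^2)^{1/2}(\theta^{-1/2}-Z_1)Z_2.$$
Hence
$$V_j=(k_4+1/\theta)(\sigma^2\Theta_{jj}-w_j^2)+(3k_4-1)w_j^2/4.$$
Treating $e_t$ as exogenous would give $\Theta_{jj}Ee_t^2=\sigma^2(1+1/\theta)\Theta_{jj}$. For Gaussian returns, this equals $V_j$ only if $w_j=0$. For Student returns with $4.2$ degrees of freedom, $\theta=1$ and $w_j=0$, it is too small by a factor of six.

### 4.4 Minimax Optimality

In this subsection $\sigma=1$, and $s_0,\bar s$ denote upper bounds on the sparsity levels. Let $\mathcal P(s_0,\bar s,a)$ be the set of laws that satisfy (A.1)–(A.3), these bounds, and $|w_1|\le a$.

**Theorem 4.** *Assume (A.4), $M\ge4\vee3K$, and $4\le s_0\le p^{1/2-\nu}$ for a fixed $\nu>0$. Let $a=a_T\in(0,1]$ and*
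$$\mathcal R=a\wedge\Big\{\frac1{\sqrt T}+(s_0\wedge\bar s+as_0)\frac{\log p}T\Big\}.$$

*(a) The estimator $\hat w_1$, clipped to $[-a,a]$, has error $O_P(\mathcal R)$ uniformly over $\mathcal P(s_0,\bar s,a)$.*

*(b) There is $c_\nu>0$ such that, for large $T$, every estimator $\tilde w_1$ satisfies*
$$\sup_{P\in\mathcal P(s_0,\bar s,a)}P(|\tilde w_1-w_1|\ge c_\nu\mathcal R)\ge1/3.$$
*This remains true if the supremum is restricted to i.i.d. Gaussian laws.*

Within the range of the theorem, two thresholds emerge. For a concentrated position, $a\asymp1$, root-$T$ estimation is possible exactly when $s_0=O(\sqrt T/L)$, even if $\Theta_\varepsilon$ is diagonal. For a diversified position, $a\asymp s_0^{-1/2}$, it is possible exactly when $s_0\wedge\bar s=O(\sqrt T/L)$. The difference arises because an error in the Sharpe ratio affects each weight in proportion to its size. The priors in the proof adapt those of Ren et al. (2015), Cai and Guo (2017) and Fan et al. (2019).

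## 5 Conclusion

The accuracy of a sparse Markowitz weight is governed by the smaller of two sparsity levels and by the size of the position. One estimator attains the optimal rate without knowing either sparsity level, and it gives confidence intervals with latent factors, heavy tails and dependence. Our bounds match for $s_0\le p^{1/2-\nu}$. Theorems 2 and 3 continue to hold beyond that range, but we do not claim that they are optimal there. A data-driven choice of $A_1$ and $A_2$ also remains open.

## Appendix

By scaling, take $\sigma=1$. Throughout, $T$ is large. All probability bounds are uniform over laws that satisfy the assumptions with the same constants and sparsity bounds.

We have
$$\|b\|_\Gamma^2=(b_0+m'b_{-0})^2+\|B'b_{-0}\|_2^2+\|b_{-0}\|_{\Sigma_\varepsilon}^2,\tag{8}$$
and the diagonal of $\Gamma$ is bounded. Consequently,
$$\|b_{-0}\|_2+\|\Gamma b\|_\infty\le C\|b\|_\Gamma,\qquad\|b\|_\Gamma\le C\|b\|_1.$$
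Also $\omega_0^2=1+\theta\asymp\theta$. For $j\ge1$, we have $1/\Sigma_{jj}\le\omega_j^2\le M$ and $|w_j|\le\omega_j$. By (A.2), the conditional sub-Gaussian norm of $b'x_t$ given $\zeta_t$ is at most $C\zeta_t\|b\|_\Gamma$. In particular, $\|b'x_t\|_{L^q}\le C\|b\|_\Gamma$.

We use three published results.

*Coupling* (Yu, 1994). For $k$ successive groups of dates at distance at least $\ell$, the joint law of the returns is within $k\beta_\ell$ in total variation of the product of the group laws. Our choice of $\ell$ gives $T\beta_\ell\le p^{-5}$.

*Covariance inequality* (Davydov, 1968). If $X,Y$ are functions of returns $k$ dates apart, then $|\mathrm{Cov}(X,Y)|\le C\beta_k^{1-4/q}\|X\|_{L^{q/2}}\|Y\|_{L^{q/2}}$.

*Mendelson's small-ball bound* (Tropp, 2015, Proposition 5.1). Let $x_1,\dots,x_k$ be i.i.d., let $\chi_i$ be independent random signs, and let $F$ be a set of vectors. For $\xi,y>0$, with probability at least $1-e^{-y^2/2}$,
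$$\inf_{b\in F}\Big(\sum_i(b'x_i)^2\Big)^{1/2}\ge\xi\sqrt k\inf_{b\in F}P(|b'x_1|\ge2\xi)-2E\sup_{b\in F}\frac1{\sqrt k}\sum_i\chi_ib'x_i-\xi y.$$

### A.1 Lemmas for Theorem 1

Put $\bar\zeta=T^{1/q}L^{1/2}$, $\check x_t=x_t1\{\zeta_t\le\bar\zeta\}$ and $H=T^{2/q}L^3$. By Markov's inequality, $\check x_t=x_t$ for all $t\le T$ wp $\to1$. By (A.4),
$$\eta HL\to0.\tag{9}$$

**Lemma 1.** *(a) Let $S$ be the sum of $\check x_t\check x_t'$ over $\ell'\le\ell$ consecutive dates. For fixed $a,b$, put $X=a'(S-\ell'\Gamma)b$ and $\mu=\|a\|_\Gamma\|b\|_\Gamma$. Then $EX^2\le C\ell\mu^2$. If $\mu\le c/H$, then $\log Ee^X\le C\ell(\mu^2+1/T)$.*

*(b) Let $I$ be an interval with $|I|\ge T/8$. For any list of $O(p^2)$ fixed pairs $(a,b)$, wp $\to1$ all of them satisfy $|a'(\hat\Gamma_I-\Gamma)b|\le C\eta\|a\|_\Gamma\|b\|_\Gamma$.*

*(c) For such an interval, wp $\to1$ every $b$ satisfies $\|b\|_\Gamma\le C\|b\|_{\hat\Gamma_I}+CLT^{-1/2}\|b\|_1$.*

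*Proof.* (a) Assume $\mu>0$. The truncation bias satisfies
$$|EX|\le C\ell\mu E[\zeta_t^21\{\zeta_t>\bar\zeta\}]\le C\ell\mu T^{2/q-1},$$
which is at most $C\ell/T$ when $\mu\le c/H$. Let $Y=(X-EX)/\mu$. The covariance inequality gives $EY^2\le C\ell$, and the first claim follows.

A product of two sub-Gaussian variables is sub-exponential. By the triangle inequality for that norm, $Ee^{|Y|/D}\le2$ with $D=C\ell\bar\zeta^2\asymp H/L$. Choose $c$ so that $\mu\le1/(4DL)$. If $\mu|Y|>1$, then $|Y|>4DL$, and so
$$Y^2e^{\mu|Y|}\le CD^2e^{|Y|/(2D)}\le CD^2p^{-2}e^{|Y|/D}.$$
Since $D\le p$, we obtain $Ee^{\mu Y}\le1+\mu^2E[Y^2e^{\mu|Y|}]\le1+C\ell\mu^2$.

(b) Truncate, cut $I$ into blocks of length $\ell$, and couple the odd and even blocks separately. Rescale the pair so that $\mu=\eta$, which (9) permits. Part (a) and Chernoff's inequality give failure probability $O(p^{-4})$ for each pair. Take a union bound.

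(c) Split $I$ into its $\ell$ residue classes. Each can be coupled to an i.i.d. sample of size $k\asymp T/L$. Take
$$F=\{b:\|b\|_\Gamma=1,\ \|b\|_1\le c'\sqrt T/L\}.$$
The Paley–Zygmund inequality gives $P(|b'x_1|\ge1/2)\ge c$ on $F$. Conditioning on the $\zeta_i$ gives $E\|k^{-1/2}\sum_i\chi_ix_i\|_\infty\le C\sqrt L$. The expected supremum in the small-ball bound is therefore at most $Cc'\sqrt k$.

Take $\xi=1/4$, and take $c'$ and $y/\sqrt k$ to be small constants. Then $\sum_i(b'x_i)^2\ge ck$ on $F$, except with probability $e^{-ck}$. Summing over the classes shows that $\|b\|_{\hat\Gamma_I}\ge c$ on $F$ wp $\to1$. For vectors with $\|b\|_\Gamma=1$ outside $F$, the claim is immediate. ∎

**Lemma 2.** *The following hold wp $\to1$.*

*(a) There are vectors $u_j^*$, depending on the data only through $Q$, such that $\|u_j^*-u_j\|_\Gamma\le C\kappa_j/\sqrt p$ and $(u_j^*)_{-0}$ is an $s_j$-sparse vector plus an element of the range of $Q$.*

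*(b) For every multiple $v$ of $u_j^*$ and every $\delta\in\mathbb R^{p+1}$,*
$$N(v)-N(v+\delta)\le C\sqrt{s_j}\|\delta\|_\Gamma-c\|\delta\|_1.$$

*(c) For every $z$, $\;c\|z\|_\Gamma\le\|z\|_*\le C(\|z\|_\Gamma+\eta\|z\|_1)$.*

*Proof.* By Lemma 1(b), the sample covariance $\hat\Sigma$ on $I_1$ satisfies $\|\hat\Sigma-\Sigma\|_{\max}\le C\eta$. Its operator-norm error is thus at most $Cp\eta$, and its $K$-th eigenvalue is at least $p(1/M-C\eta)$. For a unit vector $h$, we have $\|Qh\|_2=p^{-1/2}$, $\|Qh\|_1\le1$, and
$$\|B'Qh\|_2^2=h'Q'(\Sigma-\Sigma_\varepsilon)Qh\ge1/M-C\eta-M/p\ge c.\tag{10}$$

(a) Take $u_0^*=u_0$. For $j\ge1$, the Woodbury identity gives $\Theta\iota_j=\Theta_\varepsilon\iota_j+y$, where
$$y=-\Theta_\varepsilon B(I_K+B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon\iota_j,\qquad\|y\|_2\le C\kappa_j/\sqrt p.$$
Let $h=(B'Q)^{-1}B'y$ and $\rho=y-Qh$. Then $B'\rho=0$. By (10), $\|h\|_2\le C\kappa_j$, so $\|\rho\|_2\le C\kappa_j/\sqrt p$. Set $u_j^*=u_j-(-m'\rho,\rho')'$ and apply (8).

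(b) Write $v_{-0}=y^*+Qh^*$ with $y^*$ being $s_j$-sparse. Choose $y,h$ such that $\delta_{-0}=y+Qh$ and $N(v+\delta)=\|y^*+y\|_1$. Then
$$N(v)-N(v+\delta)\le\|y^*\|_1-\|y^*+y\|_1\le2\sqrt{s_j}\|y\|_2-\|y\|_1.$$
Multiplying $\delta_{-0}=y+Qh$ by $B'$ and using (8) and (10) gives $\|h\|_2\le C(\|\delta\|_\Gamma+\|y\|_1)$. Also $|\delta_0|\le\|\delta\|_\Gamma+M\|\delta_{-0}\|_1$. Hence
$$\|y\|_2\le C\|\delta\|_\Gamma+Cp^{-1/2}\|y\|_1,\qquad\|\delta\|_1\le C(\|\delta\|_\Gamma+\|y\|_1).$$
Substitute these bounds and use $s_j=o(p)$.

(c) We have $(\Gamma z)_0=z_0+m'z_{-0}$ and $(\Gamma z)_{-0}=m(\Gamma z)_0+\Sigma z_{-0}$. Thus $\|\Sigma z_{-0}\|_\infty\le C\|\Gamma z\|_\infty$. The identity
$$(B'B/p)B'z_{-0}=p^{-1}B'(\Sigma-\Sigma_\varepsilon)z_{-0}$$
and (8) now give $\|z\|_\Gamma\le C(\|z_{-0}\|_2+\|\Gamma z\|_\infty)$. The reverse inequality was noted after (8). Finally, $\|(\hat\Gamma-\Gamma)z\|_\infty\le C\eta\|z\|_1$ by Lemma 1(b). ∎

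**Lemma 3.** *Write $\epsilon=\sqrt{s_j}\,\eta$. Then wp $\to1$, for all $j=0,\dots,p$,*
$$|\hat\tau_j\omega_j-1|\le C\epsilon,\qquad\|\hat v_j-\hat\tau_ju_j\|_\Gamma\le C\epsilon,\qquad\|\hat v_j-\hat\tau_ju_j^*\|_1\le Cs_j\eta.$$

*Proof.* By coupling, treat $I_1$ and $I_2$ as independent, and condition on $I_1$. Put $v=u_j^*/\omega_j$. Since $p\ge T$, Lemma 2(a) gives $\|v-u_j/\omega_j\|_\Gamma\le C\epsilon$. Therefore
$$\vartheta:=\iota_j'v=u_j'\Gamma v=\omega_j(1+O(\epsilon))>0.$$
By Lemma 1(b), simultaneously for all $j$, we have $\|v\|_{\hat\Gamma}=1+O(\epsilon)$ and $\|(\hat\Gamma-\Gamma)v\|_\infty\le C\eta$.

Let $\delta=\vartheta\hat\gamma_j-v$ and $D=\|\delta\|_{\hat\Gamma}$. Lemma 1(c) and (A.4) give
$$\sqrt{s_j}\|\delta\|_\Gamma\le C\sqrt{s_j}D+o(1)\|\delta\|_1.\tag{11}$$
Since $\delta'\Gamma u_j=\delta_j=0$,
$$|\delta'\hat\Gamma v|\le C\eta\|\delta\|_1+C\epsilon\|\delta\|_\Gamma\le C\eta\|\delta\|_1+C\epsilon D.\tag{12}$$
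The objective in (5) is homogeneous. Optimality, Lemma 2(b) and (11) therefore imply
$$\|v+\delta\|_{\hat\Gamma}-\|v\|_{\hat\Gamma}\le\lambda(C\sqrt{s_j}D-c\|\delta\|_1).$$
Multiply by the sum of the two norms on the left, which lies in $[1/2,4+D]$:
$$D^2+2\delta'\hat\Gamma v\le CA_2\epsilon D(4+D)-cA_2\eta\|\delta\|_1.$$
No constant so far depends on $A_2$. Choose $A_2$ large enough to absorb the $\ell_1$ term in (12). As $\epsilon\to0$, we get $D^2+\eta\|\delta\|_1\le C\epsilon D$. Thus $D\le C\epsilon$ and $\|\delta\|_1\le Cs_j\eta$, and (11) gives $\|\delta\|_\Gamma\le C\epsilon$.

Now $\vartheta\hat\tau_j=\|v+\delta\|_{\hat\Gamma}=1+O(\epsilon)$, which proves the first claim. Moreover,
$$\hat v_j-\hat\tau_ju_j^*=\frac{\delta}{\vartheta\hat\tau_j}+\Big(\frac1{\vartheta\hat\tau_j}-\hat\tau_j\omega_j\Big)v,$$
and the coefficient of $v$ is $O(\epsilon)$. Lemma 2(b), applied with $-v$ in place of $\delta$, gives $\|v\|_1\le C\sqrt{s_j}$. The other two claims follow, using Lemma 2(a) once more. ∎

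### A.2 Proof of Theorem 1

At a total cost $o(1)$ in probability, we may assume that $S_1,\dots,S_n$ are built from $\check x_t$ and are independent of each other and of the data in $I_1\cup I_2$. Condition on those data, on the event of Lemmas 2 and 3. Note that $n\ell\asymp T$ and $T\eta^2=L$.

Fix $j$. Put $\epsilon=\sqrt{s_j}\eta$ and $d=\hat\tau_ju_j-\hat v_j$, so that $\|d\|_\Gamma\le C\epsilon$. Lemma 2(c) gives $\|b_k\|_\Gamma\le C$ on every sample path, and hence $\|\hat v_j+b_k\|_\Gamma\le C$. Decompose
$$g_k=\ell\Gamma(d-b_k)+\xi_k,\qquad\xi_k=(\ell\Gamma-S_k)(\hat v_j+b_k).\tag{13}$$

*Step 1: noise bounds.* Let $a_k$ be determined by $S_1,\dots,S_{k-1}$, with $\|a_k\|_\Gamma\le c/H$. Lemma 1(a) and the maximal inequality for nonnegative supermartingales give, with probability at least $1-p^{-4}$,
$$\sum_{k\le k'}a_k'\xi_k\le C\ell\sum_{k\le k'}\|a_k\|_\Gamma^2+CL\qquad\text{for all }k'\le n.\tag{14}$$
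Apply this with $a_k=\pm\eta\iota_i$, and also with sequences equal to $\pm(c/H)\iota_i$ at a single index and zero elsewhere. We obtain the first two of the bounds
$$\Big|\sum_k\xi_{k,i}\Big|\le CT\eta,\qquad\max_k\eta|\xi_{k,i}|\le C\eta HL=o(1),\qquad\sum_k\eta^2\xi_{k,i}^2\le CL.\tag{15}$$
For the third, let $Y_k=1\wedge\eta^2\xi_{k,i}^2$. By Lemma 1(a), the conditional expectation of $e^{Y_k}\le1+2Y_k$ is at most $1+C\ell\eta^2$. Hence $\sum_kY_k\le CL$ except with probability $p^{-4}$. The second bound in (15) removes the truncation at one.

Thus (15) holds for all $i$ with probability $1-O(p^{-2})$. On this event $\eta|g_{k,i}|+\ell\eta^2\le1/2$, so all accounts stay positive.

*Step 2: total wealth stays small.* Let $\Pi_k=\sum_i(\pi^+_{k,i}+\pi^-_{k,i})$. Then $\|z_k\|_1\le\Pi_{k-1}$ and
$$\Pi_k-\Pi_{k-1}=\eta z_k'g_k-\ell\eta^2\Pi_{k-1}.\tag{16}$$
Put $\phi_k=\|z_k\|_\Gamma^2\wedge\|z_k\|_\Gamma$ and $R=C_0\eta T\epsilon^2$, with $C_0$ chosen below. By (A.4), $\eta R=C_0s_jL^2/T\to0$. For large $T$, the other constants in this step do not depend on $C_0$.

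Suppose $\|z_k\|_1\le R$. Lemma 2(c) gives $1\vee\|z_k\|_*\le C(1\vee\|z_k\|_\Gamma)$, so $z_k'\Gamma b_k\ge c\phi_k$. Considering the cases $\|z_k\|_\Gamma\le1$ and $\|z_k\|_\Gamma>1$ separately, we also have
$$z_k'\Gamma d\le C\epsilon\|z_k\|_\Gamma\le(c/2)\phi_k+C\epsilon^2.$$
Hence, for some $c_1>0$,
$$z_k'\Gamma(d-b_k)\le-2c_1\phi_k+C\epsilon^2,\qquad\|z_k\|_\Gamma^2\le(1+CR)\phi_k.\tag{17}$$
Apply (14) once more, with
$$a_k=\frac{c_2}{1+HR}\,z_k1\{\|z_k\|_1\le R\}$$
and a sufficiently small constant $c_2$. By the second part of (17), whenever $\Pi_0,\dots,\Pi_{k'-1}\le R$,
$$\sum_{k\le k'}z_k'\xi_k\le c_1\ell\sum_{k\le k'}\phi_k+CL(1+HR).$$
For such $k'$, summing (16) and using (13) and (17) gives
$$\Pi_{k'}+\ell\eta^2\sum_{k\le k'}\Pi_{k-1}+c_1\ell\eta\sum_{k\le k'}\phi_k\le\Pi_0+C\eta T\epsilon^2+C\eta L+C\eta HLR.\tag{18}$$
We have $\Pi_0\le4/T\le\eta L\le\eta T\epsilon^2$. By (9), the right side of (18) is at most $C_1\eta T\epsilon^2+o(R)$ for some $C_1\ge1$. With $C_0=2C_1$, it is at most $R$. Induction on $k'$ shows that $\Pi_{k'}\le R$ and that (18) holds for every $k'\le n$.

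Since $\|b_k\|_1\le\Pi_{k-1}$ and $\|b_k\|_\Gamma^2\le C\phi_k$, taking $k'=n$ yields
$$\|\bar b\|_1\le C\epsilon^2/\eta=Cs_j\eta,\qquad\|\bar b\|_\Gamma^2\le n^{-1}\sum_k\|b_k\|_\Gamma^2\le C\epsilon^2.\tag{19}$$

*Step 3: every equation is balanced.* By (13), (15) and (19),
$$\sum_k\eta^2g_{k,i}^2\le CL+Cn\ell^2\eta^2\epsilon^2\le CL,$$
because $\ell\epsilon^2\to0$. Every account ends below $R\le p$, so $\log(\pi^\pm_{n,i}/\pi^\pm_{0,i})\le3L$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\pm\eta\sum_kg_{k,i}\le3L+n\ell\eta^2+2\sum_k\eta^2g_{k,i}^2+2n\ell^2\eta^4\le CL.$$
Together with (13) and (15), this proves $\|\Gamma(d-\bar b)\|_\infty\le C\eta$.

Finally, $\hat u_j-u_j=(\bar b-d)/\hat\tau_j$ and $\hat u_j-u_j^*=(\hat v_j-\hat\tau_ju_j^*+\bar b)/\hat\tau_j$. Lemma 3, (19) and a union bound over $j$ complete the proof. ∎

### A.3 Proof of Theorem 2

Consider one half $J$. By coupling, treat it as independent of its training intervals. Theorem 1 and Lemma 1(b) give, wp $\to1$ and for all $j\ge0$,
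$$|d_0'(\hat\Gamma_J-\Gamma)\hat u_j|+|u_0'(\hat\Gamma_J-\Gamma)d_j|\le C\omega_0\omega_j\sqrt{s_0\vee s_j}\,\eta^2.$$
We bound the bias in two ways. Since $u_0^*=u_0$,
$$|d_0'\Gamma d_j|\le\|d_0\|_1\|\Gamma d_j\|_\infty\le C\omega_0\omega_js_0\eta^2.$$
For $j\ge1$, we also have
$$|d_0'\Gamma d_j|\le\|\Gamma d_0\|_\infty\|\hat u_j-u_j^*\|_1+\|d_0\|_\Gamma\|u_j^*-u_j\|_\Gamma\le C\omega_0\tilde s_j\eta^2.$$

Let $G=T^{-1}\sum_tx_tx_t'-\Gamma$ and $n_j=s_0\wedge\tilde s_j+\sqrt{s_0\vee s_j}$. Average (4) over the two halves and use $\omega_0^2\asymp\theta$:
$$a_0:=\hat\theta/\theta-1=-\theta^{-1}u_0'Gu_0+O(s_0\eta^2),$$
$$a_j:=\theta^{-1/2}(\Omega_{0j}-\hat\Omega_{0j})=\theta^{-1/2}u_0'Gu_j+O(n_j\eta^2).$$
By Lemma 1(b), both leading terms are $O(\eta)$, uniformly in $j$. Thus $|a_0|\le C\sqrt{s_0}\eta=o(1)$ and $|a_j|\le C(\eta+n_j\eta^2)$. Since $\hat w_j=(w_j+a_j)(1+a_0)^{-1/2}$,
$$\begin{aligned}\hat w_j-w_j&=a_j-\tfrac12w_ja_0+O(|a_0a_j|+|w_j|a_0^2)\\&=\theta^{-1/2}u_0'Gu_j+\frac{w_j}{2\theta}u_0'Gu_0+O\big((n_j+s_0|w_j|)\eta^2\big).\end{aligned}$$
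Now $u_0'x_t=\sqrt\theta\,e_t$, $\;u_j'x_t=\iota_j'\Theta(r_t-m)$, $\;u_0'\Gamma u_j=-\alpha_j$ and $u_0'\Gamma u_0=1+\theta$. The two leading terms therefore sum to $T^{-1}\sum_t\psi_{tj}$. Multiplying by $\sqrt T$ gives (7). ∎

### A.4 Proof of Theorem 3

Theorem 2 and (A.4) give $\Delta_j=o_P(1)$. By (6), $\|\psi_{tj}\|_{L^{q/2}}\le C$, so the autocovariances decay geometrically. The sum of $\psi_{tj}$ over any $k$ dates has variance at most $Ck$. Over $k$ consecutive dates, the variance is $kV_j+O(1)$.

*Normality.* Alternate long blocks of length $\ell^2$ with gaps of length $\ell$. The gaps and the final incomplete block contribute variance $O(1/\ell+\ell^2/T)$ to $W_j$. Couple the long blocks to independent ones. Their total variance is $V_j+o(1)$, and their Lyapunov sum of order $q/2$ is at most $C\ell^qT^{1-q/4}=o(1)$ by (A.4). Hence $W_j/V_j^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

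*Variance with the true scores.* Define $\tilde V_j$ as $\hat V_j$, with $\psi$ in place of $\hat\psi$. For a block $I$, put $Y=\ell^{-1}(\sum_{t\in I}\psi_{tj})^2$. Then $EY=V_j+o(1)$ and $EY^{q/4}\le C\ell^{q/4}$. Truncating $Y$ at $T/\ell^2$ changes it in $L^1$ by at most
$$C(\ell^3/T^{1-4/q})^{q/4}=o(1).$$
After coupling, the averages of the truncated variables over odd blocks and over even blocks each have variance $O(1/\ell)$. Thus $\tilde V_j-V_j=o_P(1)$.

*Estimated scores.* Put $\epsilon=\sqrt{s_0\vee s_j}\,\eta$. The empirical $L^4$-norms of $u_0'x_t/\omega_0$ and $u_j'x_t$ are $O_P(1)$. Those of $d_0'x_t/\omega_0$ and $d_j'x_t$ are $O_P(\epsilon)$, by coupling, Theorem 1 and Markov's inequality on each half. The preceding proof also gives $|\hat\theta/\theta-1|+|\hat w_j-w_j|=O_P(\epsilon)$. By the triangle and Cauchy–Schwarz inequalities,
$$(\hat V_j^{1/2}-\tilde V_j^{1/2})^2\le\frac\ell T\sum_t(\hat\psi_{tj}-\psi_{tj})^2=O_P(\ell\epsilon^2)=o_P(1).$$
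Slutsky's lemma completes the proof. ∎

### A.5 Proof of Theorem 4

**(a)** If $s_1<s_0$, then $\kappa_1\le C\sqrt{s_0}$. If $s_1\ge s_0$, then $s_0\wedge\bar s=s_0$. In both cases,
$$s_0\wedge\tilde s_1\le s_0\wedge\bar s+Cs_0\sqrt{T/(pL)}.$$
The last term contributes $O(s_0\sqrt{L/p})=o(1)$ to (7). The square-root term in (7) contributes $o(1)$ by (A.4). Since $EW_1^2\le C$,
$$\hat w_1-w_1=O_P\big(T^{-1/2}+(s_0\wedge\bar s+as_0)L/T\big).$$
Clipping cannot increase the error, and it bounds the error by $2a$.

**(b)** Constants may now depend on $\nu$. Put $k_0=\lfloor s_0/2\rfloor-1\ge s_0/5$. Divide the assets into asset 1, a group $G_1$ of size $k_0$, a group $G_2$ of size $p'=\lfloor p/4\rfloor$, and the rest.

Split the remaining assets as evenly as possible among $K$ independent standard Gaussian factors. Give each a unit loading on its factor, zero mean and independent standard Gaussian noise. These assets make the factors pervasive and receive zero weight. Independently of them, and independently over time, let
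$$r_1=x+Z,\qquad r_{G_1}\sim\mathcal N(k_0^{-1/2}\mathbf 1,I),\qquad r_{G_2}=\delta(1-\tau Z)+Z'.$$
Here $Z\sim\mathcal N(0,1)$, $Z'\sim\mathcal N(0,I)$ and $r_{G_1}$ are independent. The parameters satisfy $x\in[0,1]$, $\tau\in\{0,1\}$ and $x\tau=0$.

The vector $(r_1,r_{G_2})$ has mean $(x,\delta)$ and precision matrix
$$\begin{pmatrix}1+\tau\|\delta\|_2^2&\tau\delta'\\\tau\delta&I\end{pmatrix}.$$
Hence $\alpha_{G_2}=\delta$, $\;\theta=1+x^2+\|\delta\|_2^2$, and
$$w_1=\frac{x+\tau\|\delta\|_2^2}{(1+x^2+\|\delta\|_2^2)^{1/2}}.\tag{20}$$
We use $\delta=0$ or $\delta=h\mathbf 1_S$, where $S\subset G_2$, $|S|=k\le k_0$ and $h^2\le\nu L/(4T)$. Then $\|\delta\|_2=o(1)$, and (A.1)–(A.3) hold. There are at most $1+2k_0\le s_0$ holdings, and each column of $\Theta_\varepsilon$ has at most $1+\tau k$ nonzero entries.

Fix $(x,\tau)$. Let $P_0$ be the law of the sample for $\delta=0$, and let $P_1$ be its mixture over uniformly chosen $S$. Take two alternatives $\delta,\tilde\delta$ and put $y=\delta'\tilde\delta\in[0,1/4]$. Under $\delta=0$, the expected product of their one-observation likelihood ratios is $Ee^{y(1-\tau Z)^2}$. This equals $e^y$ or $(1-2y)^{-1/2}e^{y/(1-2y)}$, and both are at most $e^{4y}$.

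Convex moments of a hypergeometric variable are bounded by those of the corresponding binomial (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2(P_1,P_0)\le Ee^{4Th^2|S\cap\tilde S|}\le(1+kp^\nu/p')^k\le\exp(5p^{-\nu})\to1.\tag{21}$$

If $w_1$ takes values $2D$ apart under two hypotheses at total variation distance at most $1/4$, then every estimator errs by at least $D$ with probability at least $3/8$ under one of them. We apply this three times. In each case, (20) shows that $|w_1|\le a$.

1. Take $\tau=0$ and $\delta=0$. Compare $x=0$ with $x=(a\wedge T^{-1/2})/2$. Pinsker's inequality bounds the total variation distance by $1/4$. The separation is at least $c(a\wedge T^{-1/2})$.

2. Take $\tau=0$, $x=a$, $k=k_0$ and $h^2=\nu L/(4T)$, and use (21). The separation is
$$a\{(1+a^2)^{-1/2}-(1+a^2+k_0h^2)^{-1/2}\}\ge c\,as_0L/T.$$

3. If $\bar s\ge2$, take $\tau=1$, $x=0$, $k=k_0\wedge(\bar s-1)$ and $h^2=\{\nu L/(4T)\}\wedge(a/k)$, and use (21). The separation is
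$$kh^2/\sqrt{1+kh^2}\ge c\big[a\wedge\{(s_0\wedge\bar s)L/T\}\big].$$
If $\bar s=1$, the first comparison already gives this bound.

The largest of the three separations is at least a constant multiple of $\mathcal R$. ∎
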